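\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\sig}{\mathbf{s}}
\newcommand{\Sig}{\mathbf{S}}
\newcommand{\OP}{\mathbf{\Omega}}
\newcommand{\coeff}{\boldsymbol{\alpha}}
\newcommand{\thb}{\boldsymbol{\theta}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\wb}{\mathbf{w}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Bf}{\mathfrak{B}}
\newcommand{\Cf}{\mathfrak{C}}
\newcommand{\Kf}{\mathfrak{K}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OB}{\operatorname{Ob}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{nte}{Remark}

\begin{document}

\title{An Elementary Generalization Bound for Co-Sparse Analysis Operator Learning}
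\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An analysis operator learned from training signals should also give sparse responses on unseen signals. Seibert, W\"ormann, Gribonval and Kleinsteuber bounded the gap between expected and empirical sparsity, both for unstructured and for separable operators. Their proof uses McDiarmid's inequality, symmetrization, Gaussian complexity and Slepian's lemma.

Our first contribution is a short proof that uses none of these. It integrates the gradient of the gap along line segments, and its only concentration tool is Hoeffding's bound. For unstructured operators it gives the full theorem, in two-sided form and with smaller constants. The second is a counterexample: for separable operators, the stated uniform bound is false. Our proof gives a corrected separable bound, which the counterexample matches up to logarithmic factors. The original bound remains true for sparsity measures that sum a function of the individual responses.
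\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the co-sparse analysis model, a class of signals $\sig\in\RR^p$ is described by an operator $\OP\in\RR^{m\times p}$ for which $\OP\sig$ is nearly sparse. The operator is learned by minimizing the average of
\[
 f(\OP,\sig)=g(\OP\sig)+\rho(\OP)
\]
over $N$ training signals, where $g$ measures sparsity and $\rho$ is a penalty. The search runs over a constraint set $\Cf$. In the \emph{non-separable} case this consists of all matrices with unit rows. In the \emph{separable} case it consists of the Kronecker products of $T$ such matrices, of sizes $m_i\times p_i$.

The main theorem of Seibert \emph{et al.}~\cite[Thm.~9]{seibert} compares the expectation of $f$ with its empirical mean. For signals in the unit ball and $\lambda$-Lipschitz $g$, it asserts that with probability at least $1-\delta$
\begin{equation}\label{eq:source}
 \EE[f]-\hat\EE_\Sig[f]\le \sqrt{2\pi}\,\frac{\lambda C_\Cf}{\sqrt N}
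 +3\sqrt{\frac{2\lambda^2m\ln(2/\delta)}{N}},
\end{equation}
with $C_\Cf=m\sqrt p$ in the non-separable case and $C_\Cf=\sum_i m_i\sqrt{p_i}$ in the separable case. We read \eqref{eq:source} as holding for all $\OP\in\Cf$ simultaneously. This is what the proof in \cite{seibert} addresses and what the application to a learned operator requires. For a single operator fixed in advance, Hoeffding's inequality already gives \eqref{eq:source} with $C_\Cf=0$.

In Section~\ref{sec:sc} we prove the non-separable statement at full strength from two short lemmas. At each fixed operator, the gradient of $\EE[f]-\hat\EE_\Sig[f]$ is an average of independent centered vectors, so it has a small exponential moment. Calculus bounds the oscillation of a function by an exponential integral of its gradient. Markov's inequality, applied once to that integral, therefore controls all operators together.

We do not prove the separable statement as it stands, because it is false. Section~\ref{sec:sep} gives an instance in which it fails with probability one, and locates the error. Theorem~\ref{thm:main} provides a replacement with leading constant of order $T\sqrt{m\sum_i m_ip_i}$. We also show that \eqref{eq:source} does hold for the sparsity measure used in the experiments of \cite{seibert}.

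\section{Notation}
We keep the conventions of \cite{seibert}, with bold letters for vectors and matrices and blackletter for sets. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and Lipschitz constants refer to it. We write $\OB(m,p)$ for the set of $m\times p$ matrices with unit rows and put
\begin{equation}\label{eq:C}
 \Cf=\{\OP^{(1)}\otimes\dots\otimes\OP^{(T)}:\OP^{(i)}\in\OB(m_i,p_i)\},
\end{equation}
\[
 m=\prod\nolimits_i m_i,\qquad p=\prod\nolimits_i p_i,\qquad d=\sum\nolimits_i m_ip_i .
\]
The non-separable case is $T=1$, where $d=mp$.

The samples $\Sig=[\sig_1,\dots,\sig_N]$ are independent with a common law $\PP$ on the unit ball of $\RR^p$, and $0<\delta<1$. The penalty cancels in $\EE[f]-\hat\EE_\Sig[f]$, which thus equals
\[
 \Delta(\OP)=\EE_{\sig\sim\PP}[g(\OP\sig)]-\frac1N\sum_{j=1}^N g(\OP\sig_j).
\]
This is continuous in $\OP$, so the suprema below are measurable.

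\section{Related Work}
The proof in \cite{seibert} follows Maurer and Pontil~\cite{mp}. It applies McDiarmid's inequality twice, symmetrizes with a ghost sample, passes from Rademacher to Gaussian averages, and ends with Slepian's lemma. The covering arguments used for dictionary learning in \cite{vmb,gribonval} avoid Gaussian comparison but lose a factor $\sqrt{\log N}$, so they do not give \eqref{eq:source}. Chaining removes that factor by using nets at all scales; see \cite{bs} for smooth random fields.

The simplest earlier route that we know to the non-separable bound replaces Slepian's lemma by Maurer's vector contraction inequality~\cite{maurer}. It gives the leading term $2\sqrt2\,\lambda m/\sqrt N$, which for $p>2$ is smaller than both the term in \eqref{eq:source} and ours. It still needs McDiarmid's inequality and symmetrization. It also needs the contraction inequality itself, whose proof combines a Khintchine-type bound with the replacement of one variable at a time inside a supremum. Our proof omits these steps and never compares two random processes.

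The closest work in method is that of Gonon \emph{et al.}~\cite[Sec.~2]{gonon}, who obtain uniform Monte Carlo error estimates from a Sobolev embedding and moments of the gradient. Controlling a random function through one integral goes back at least to Garsia, Rodemich and Rumsey~\cite{grr}. Changes of measure along a path of distributions are used for generalization bounds by Chu and Raginsky~\cite{cr}.

Both of our lemmas adapt known ideas. The hyperbolic cosine of the norm in Lemma~\ref{lem:vec} is a device of Pinelis~\cite{pinelis}; see also \cite{ks} for the reduction of vector sums to low dimension. Lemma~\ref{lem:morrey} is an exponential form of Morrey's inequality, proved by the classical averaging over segments, cf.~\cite[Lemma~7.16]{gt}. What we add are versions that take a few lines each and together reach the constants in \eqref{eq:source}. We are not aware of an earlier counterexample to the separable statement.

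\section{Sample Complexity}\label{sec:sc}
We use Hoeffding's lemma~\cite{hoeffding}: if a real random variable $Z$ takes values in an interval of length $2b$, then
\begin{equation}\label{eq:hoeff}
 \EE\,e^{Z-\EE Z}\le e^{b^2/2}.
\end{equation}
Its usual consequence is Hoeffding's inequality. The average of $N$ independent such variables exceeds its mean by at least $\varepsilon$ with probability at most $e^{-N\varepsilon^2/(2b^2)}$, and likewise for the lower tail. Moreover, $\cosh\sqrt x=\sum_j x^j/(2j)!$ is convex for $x\ge0$, so Jensen's inequality gives
\begin{equation}\label{eq:jensen}
 \cosh\sqrt{\EE Z^2}\le\EE\cosh Z .
\end{equation}

\subsection{Two Elementary Inequalities}
The first lemma will control the gradient at one point.

\begin{lem}\label{lem:vec}
Let $b>0$ and let $\yb_1,\dots,\yb_N$ be independent random vectors in $\RR^d$ with $\|\yb_j\|\le b$. Then
\[
 \EE\cosh\Big\|\sum\nolimits_j(\yb_j-\EE\yb_j)\Big\|\le e^{Nb^2/2}.
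\]
\end{lem}
\begin{proof}
By independence it suffices to show, for fixed $\xb$ and $\yb=\yb_j$, that $\EE\cosh\|\xb+\yb-\EE\yb\|\le e^{b^2/2}\cosh\|\xb\|$.

Write $\xb-\EE\yb=a\eb$ with $a\in\RR$ and $\|\eb\|=1$. Given $\yb$, draw $\eta\in\{-b,b\}$ with mean $\langle\eb,\yb\rangle$. Then
\[
 \|a\eb+\yb\|^2\le a^2+2a\langle\eb,\yb\rangle+b^2=\EE[(a+\eta)^2\mid\yb].
\]
The variable $a+\eta$ has mean $\langle\eb,\xb\rangle$. Applying \eqref{eq:jensen} conditionally on $\yb$, and then \eqref{eq:hoeff} to $\pm(a+\eta)$, we get
\[
 \EE\cosh\|a\eb+\yb\|\le\EE\cosh(a+\eta)\le e^{b^2/2}\cosh\langle\eb,\xb\rangle .
\]
Finally, $|\langle\eb,\xb\rangle|\le\|\xb\|$.
\end{proof}

The second lemma concerns a deterministic function.

\begin{lem}\label{lem:morrey}
Let $\ub$ be uniform on a convex body $\Kf=-\Kf\subset\RR^d$ whose points have norm at most $R$. For $X\in C^1(\RR^d)$ and $t>0$, put $W=\EE_\ub\cosh(t\|\nabla X(\ub)\|)$. Then every $\thb\in\Kf$ satisfies
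\[
 |X(\thb)-\EE_\ub X(\ub)|\le\sqrt2\,R\,\frac{d+\ln(2W)}{t}.
\]
\end{lem}
\begin{proof}
For $0<r\le1$ let $\ub_r=\thb+r(\ub-\thb)$ and $M_r=(\EE_\ub\|\nabla X(\ub_r)\|^2)^{1/2}$. The point $\ub_r$ is uniform on a subset of $\Kf$ of relative volume $r^d$. Hence, by \eqref{eq:jensen},
\[
 \tfrac12e^{tM_r}\le\cosh(tM_r)\le\EE_\ub\cosh(t\|\nabla X(\ub_r)\|)\le r^{-d}W,
\]
that is, $tM_r\le d\ln(1/r)+\ln(2W)$. Since $\ub$ has mean zero, $\EE_\ub\|\thb-\ub\|^2\le2R^2$. The Cauchy--Schwarz inequality now gives
\begin{align*}
 |X(\thb)-\EE_\ub X(\ub)|
 &=\Big|\int_0^1\EE_\ub\langle\nabla X(\ub_r),\thb-\ub\rangle\,\mathrm dr\Big|\\
 &\le\sqrt2\,R\int_0^1M_r\,\mathrm dr,
\end{align*}
and $\int_0^1\ln(1/r)\,\mathrm dr=1$ completes the proof.
\end{proof}

\subsection{The Generalization Bound}
One argument now covers both kinds of operator.

\begin{thm}\label{thm:main}
Let $g\colon\RR^m\to\RR$ be $\lambda$-Lipschitz, let $\Cf$ be as in \eqref{eq:C}, and let the $N$ samples be i.i.d.\ in the unit ball of $\RR^p$. With probability at least $1-\delta$,
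\begin{equation}\label{eq:main}
 \sup_{\OP\in\Cf}|\Delta(\OP)|\le T\lambda\sqrt{\frac mN}\Big(2\sqrt d+4\sqrt{\ln(2/\delta)}\Big).
\end{equation}
In the non-separable case the right-hand side is
\[
 2\,\frac{\lambda m\sqrt p}{\sqrt N}+4\sqrt{\frac{\lambda^2m\ln(2/\delta)}{N}} .
\]
Since $2<\sqrt{2\pi}$ and $4<3\sqrt2$, this implies \eqref{eq:source} with $C_\Cf=m\sqrt p$.
\end{thm}
\begin{proof}
We may assume that $g$ is smooth. Indeed, convolution with a smooth probability density supported in the $\varepsilon$-ball keeps $g$ $\lambda$-Lipschitz and changes $\Delta$ by at most $2\lambda\varepsilon$, and we can let $\varepsilon\downarrow0$. The case $\lambda=0$ is trivial, so we may also shift and rescale $g$ to have $g(0)=0$ and $\lambda\sqrt m=1$.

\emph{Parametrization:}
Let $\Kf\subset\RR^d$ be the set of tuples $\thb=(\Ab_1,\dots,\Ab_T)$ with $\Ab_i\in\RR^{m_i\times p_i}$ and $\|\Ab_i\|\le1$. It is a symmetric convex body of radius $R=\sqrt T$. Put
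\begin{align*}
 \ell(\thb,\sig)&=g\big(\sqrt m\,(\Ab_1\otimes\dots\otimes\Ab_T)\sig\big),\\
 X(\thb)&=\EE_\sig\ell(\thb,\sig)-\tfrac1N\sum\nolimits_j\ell(\thb,\sig_j).
\end{align*}
Taking $\Ab_i=\OP^{(i)}/\sqrt{m_i}$ shows that $\sup_\Cf|\Delta|\le\sup_\Kf|X|$. The Frobenius norm is multiplicative under $\otimes$. On $\Kf$ we therefore have $|\ell|\le1$, and $\ell$ is $1$-Lipschitz in each $\Ab_i$, whence $\|\nabla_{\thb}\ell\|\le\sqrt T$. As $\ell$ is smooth and $\sig$ is bounded, $X$ is smooth and may be differentiated under the expectation.

\emph{Two Events:}
Let $L=\ln(4/\delta)$ and $t=\sqrt{2N(d+L)/T}$, and take $\ub$ and $W$ as in Lemma~\ref{lem:morrey}. For fixed $\thb\in\Kf$, Lemma~\ref{lem:vec} with $\yb_j=\frac tN\nabla_{\thb}\ell(\thb,\sig_j)$ gives
\[
 \EE_\Sig\cosh(t\|\nabla X(\thb)\|)\le e^{Tt^2/(2N)}=e^{d+L}.
\]
Averaging over $\thb$ yields $\EE_\Sig W\le e^{d+L}$. By Markov's inequality, with probability at least $1-\delta/2$,
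\[
 \ln(2W)\le d+2L .
\]
The variables $\EE_\ub\ell(\ub,\sig_j)$ are independent and lie in $[-1,1]$. By Hoeffding's inequality, with probability at least $1-\delta/2$,
\[
 |\EE_\ub X(\ub)|\le\sqrt{2L/N}.
\]
When both events occur, Lemma~\ref{lem:morrey} gives
\[
 \sup_\Kf|X|\le\sqrt{\frac{2L}N}+\sqrt{2T}\,\frac{2(d+L)}t
 =\frac{\sqrt{2L}+2T\sqrt{d+L}}{\sqrt N}.
\]
Write $L=\Lambda+\ln2$, where $\Lambda=\ln(2/\delta)\ge\ln2$. Then $\sqrt{2L}\le2\sqrt\Lambda$. Also $\sqrt{d+L}\le\sqrt d+\sqrt\Lambda$, because $\ln2\le2\sqrt{d\Lambda}$. This proves \eqref{eq:main}.
\end{proof}

The estimation error is then bounded as in \cite[Cor.~10]{seibert}.

\begin{cor}
Let $f^\star$ and $f^\star_\Sig$ minimize $\EE[f]$ and $\hat\EE_\Sig[f]$, respectively, over $\OP\in\Cf$. With probability at least $1-\delta$, the error $\EE[f^\star_\Sig]-\EE[f^\star]$ is at most twice the right-hand side of \eqref{eq:main}.
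\end{cor}
\begin{proof}
Adding $\hat\EE_\Sig[f^\star]-\hat\EE_\Sig[f^\star_\Sig]\ge0$ to the error gives a difference of two values of $\Delta$.
\end{proof}

\section{The Separable Constant}\label{sec:sep}
This section, which is not needed for Theorem~\ref{thm:main}, explains why the separable constant had to change.

The separable proof in \cite{seibert} compares the increments of two Gaussian processes through a quantity written $\|\OP-\OP'\|_F^2$. For the first process this must be the squared distance between the Kronecker products. For the second it must be $\sum_i\|\OP^{(i)}-\OP'^{(i)}\|^2$. If only the $i$th factor changes, the former is $m/m_i$ times the latter, so the hypothesis of Slepian's lemma is not verified. No other argument can close this gap, as we now show.

\subsection{A Counterexample}
The function $g$ below is a structured sparsity measure. It is the error of the best approximation by a vector supported in one of a prescribed family of index sets.

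\begin{thm}\label{thm:counter}
Let $h\ge4$ be a power of two, and put
\[
 n=2^h,\qquad N=n/2,\qquad k=16n,\qquad q=2h .
\]
Let $T=2$, $m_1=m_2=k$ and $p_1=p_2=q$. There are a law $\PP$ on the unit sphere and a $1$-Lipschitz function $g$, the distance to a union of coordinate subspaces, such that with probability one
\begin{equation}\label{eq:lower}
 \sup_{\OP\in\Cf}\Delta(\OP)\ge\frac{k}{4h}.
\end{equation}
For each fixed $\delta$ and all large $h$, this contradicts \eqref{eq:source} with $C_\Cf=\sum_im_i\sqrt{p_i}$.
\end{thm}
\begin{proof}
The second factor of the operator will encode which signals occur in the training set.

\emph{Two Codes:}
For a word $\wb\in\{0,1\}^h$, let $\xb_\wb\in\{0,1\}^k$ consist of $k/q$ copies of $(\wb,\mathbf1-\wb)$. It has $k/2$ ones. If $\wb'\ne\wb$, then $\xb_{\wb'}$ vanishes on at least a fraction $1/h$ of them.

For each of the $2^n$ subsets $\Bf\subset\{0,1\}^h$ choose a word $\mathbf c_\Bf\in\{0,1\}^{8n}$, so that any two of these differ in at least $2n$ places. A greedy choice succeeds, since by Hoeffding's inequality each chosen word rules out at most a fraction $e^{-n}<2^{-n}$ of all words. The vector $\yb_\Bf=(\mathbf c_\Bf,\mathbf1-\mathbf c_\Bf)\in\{0,1\}^k$ has $k/2$ ones. If $\Bf'\ne\Bf$, then $\yb_{\Bf'}$ vanishes on at least a fraction $1/4\ge1/h$ of them.

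The supports $\mathfrak I_{\wb,\Bf}$ of $\xb_\wb\otimes\yb_\Bf$ thus have $k^2/4$ elements each, and
\begin{equation}\label{eq:supports}
 |\mathfrak I_{\wb,\Bf}\setminus\mathfrak I_{\wb',\Bf'}|\ge\frac{k^2}{4h}
 \quad\text{if }(\wb,\Bf)\ne(\wb',\Bf').
\end{equation}

\emph{The Learning Problem:}
Let $g(\coeff)$ be the distance from $\coeff$ to the set of vectors supported in some $\mathfrak I_{\wb,\Bf}$ with $\wb\in\Bf$. Let $\eb_1,\eb_2$ be the first two standard basis vectors of $\RR^q$, and let $\PP$ be uniform on the $n$ unit vectors
\[
 \sig_\wb=h^{-1/2}\,(\wb,\mathbf1-\wb)\otimes\eb_1 .
\]
Let $\OP^{(1)}$ be a stack of $k/q$ identity matrices of size $q$, and put
\[
 \OP_\Bf=\OP^{(1)}\otimes\big(\yb_\Bf\eb_1^\top+(\mathbf1-\yb_\Bf)\eb_2^\top\big).
\]
Both factors have unit rows, so $\OP_\Bf\in\Cf$. Moreover,
\[
 \OP_\Bf\sig_\wb=h^{-1/2}\,\xb_\wb\otimes\yb_\Bf .
\]
If $\wb\in\Bf$, then $g(\OP_\Bf\sig_\wb)=0$. If $\wb\notin\Bf$, then by \eqref{eq:supports} every admissible support misses at least $k^2/(4h)$ entries of size $h^{-1/2}$, so $g(\OP_\Bf\sig_\wb)\ge k/(2h)$.

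\emph{The Deviation:}
Neither $g$ nor $\PP$ depends on the samples. Given the samples, let $\Bf$ be the set of words that occur in them. The empirical mean of $g(\OP_\Bf\sig)$ is zero. Since $|\Bf|\le n/2$, its expectation is at least $k/(4h)$. This proves \eqref{eq:lower}.

With $C_\Cf=2k\sqrt q$, the right-hand side of \eqref{eq:source} equals
\[
 k\,2^{-(h-1)/2}\Big(4\sqrt{\pi h}+3\sqrt{2\ln(2/\delta)}\Big),
\]
which is less than $k/(4h)$ for large $h$. For instance, with $h=32$ and $\delta=0.01$ it is less than $k/900$, while the deviation is at least $k/128$.
\end{proof}

\begin{nte}
In this family $N=k/32$ and $h=\log_2(k/16)$. For fixed $\delta$, the upper bound \eqref{eq:main} is $O(k\sqrt h)$, so it is within a factor $O((\log k)^{3/2})$ of \eqref{eq:lower}. Any valid constant $C_\Cf$ in \eqref{eq:source} must be at least of order $k^{3/2}/\log k$, whereas the stated one is of order $k\sqrt{\log k}$.
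\end{nte}

\subsection{Valid Forms of the Original Bound}
Inequality \eqref{eq:source} can be kept in its exact form if either the constant is changed or $g$ is restricted.

\begin{prop}\label{prop:valid}
Under the assumptions of Theorem~\ref{thm:main}, inequality \eqref{eq:source} holds uniformly over $\Cf$ with probability at least $1-\delta$ in each of the following cases:
\begin{enumerate}
\item[(a)] $C_\Cf=T\sqrt{m\sum_im_ip_i}$;
\item[(b)] $g(\coeff)=\sum_{l=1}^m\varphi(\alpha_l)$ for some $\varphi\colon\RR\to\RR$, and $C_\Cf\ge0$ is arbitrary.
\end{enumerate}
\end{prop}

The proof is in the appendix. It uses standard tools, and we claim no simplification for it. Case (b) includes the $\ell_1$-norm and the measure $\sum_l\log(1+\nu\alpha_l^2)$ of \cite{seibert}. For these the stated separable bound is true, but it then holds equally for non-separable operators.

\section{Conclusion}
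The non-separable bound of \cite{seibert} follows, with smaller constants, from Hoeffding's lemma and an integration along segments. The same proof bounds the deviation for separable operators, where the constant stated in \cite{seibert} is invalid for general Lipschitz sparsity measures. Separability still improves on the constant $m\sqrt p$ for large factors. For two factors of size $k\times q$, it replaces $k^2q$ by a constant of order $k^{3/2}q^{1/2}$.

\appendix[Proof of Proposition~\ref{prop:valid}]
Put $\Phi=\sup_\Cf\Delta$. McDiarmid's inequality~\cite{mcdiarmid} concerns a function of $N$ independent variables that changes by at most $c$ when one variable is changed. It states that, with probability at least $1-\delta$, the function exceeds its mean by at most $c\sqrt{N\ln(1/\delta)/2}$. For $\Phi$ we may take $c=2\lambda\sqrt m/N$, so with that probability
\begin{equation}\label{eq:mcd}
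 \Phi\le\EE\Phi+\sqrt{2\lambda^2m\ln(1/\delta)/N}.
\end{equation}

(a) Theorem~\ref{thm:main} covers $T=1$, so assume $T\ge2$ and hence $d\ge2$. Use the reductions and notation of its proof. We have $\EE_\Sig\EE_\ub X(\ub)=0$, and $\EE_\Sig\ln W\le\ln\EE_\Sig W\le Tt^2/(2N)$ for every $t>0$. Taking expectations in Lemma~\ref{lem:morrey} with $t=\sqrt{2N(d+\ln2)/T}$ gives
\[
 \EE\Phi\le2T\sqrt{(d+\ln2)/N}\le T\sqrt{2\pi d/N}.
\]
Restore the factor $\lambda\sqrt m$ and apply \eqref{eq:mcd}.

(b) Let $\sigma_1,\dots,\sigma_N$ be independent uniform signs. The symmetrization inequality~\cite{lt} states that, for a class of bounded functions $\psi$,
\[
 \EE\sup_\psi\big(\EE[\psi]-\hat\EE_\Sig[\psi]\big)\le\frac2N\,\EE\sup_\psi\sum\nolimits_j\sigma_j\psi(\sig_j).
\]
The scalar contraction inequality~\cite{mz} states that, for $\kappa$-Lipschitz $\varphi$ and $\mathbf a$ ranging over a bounded subset of $\RR^N$,
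\[
 \EE\sup_{\mathbf a}\sum\nolimits_j\sigma_j\varphi(a_j)\le\kappa\,\EE\sup_{\mathbf a}\sum\nolimits_j\sigma_ja_j .
\]
Evaluating $g$ on constant vectors shows that we may take $\kappa=\lambda/\sqrt m$. Split $\Delta$ into the contributions of the $m$ rows, and apply both inequalities to the class $\psi=\varphi(\langle\boldsymbol\omega,\cdot\rangle)$, $\|\boldsymbol\omega\|=1$. This gives
\[
 \EE\Phi\le\frac{2m\kappa}N\,\EE\Big\|\sum\nolimits_j\sigma_j\sig_j\Big\|\le2\lambda\sqrt{\frac mN}.
\]
Since $2\le2\sqrt{2\ln(2/\delta)}$, inequality \eqref{eq:mcd} implies \eqref{eq:source} with $C_\Cf=0$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{seibert} M.~Seibert, J.~W\"ormann, R.~Gribonval, and M.~Kleinsteuber, ``Learning co-sparse analysis operators with separable structures,'' arXiv:1503.02398, 2015.
\bibitem{mp} A.~Maurer and M.~Pontil, ``$K$-dimensional coding schemes in Hilbert spaces,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, pp.~5839--5846, 2010.
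\bibitem{vmb} D.~Vainsencher, S.~Mannor, and A.~M. Bruckstein, ``The sample complexity of dictionary learning,'' \emph{J. Mach. Learn. Res.}, vol.~12, pp.~3259--3281, 2011.
\bibitem{gribonval} R.~Gribonval, R.~Jenatton, F.~Bach, M.~Kleinsteuber, and M.~Seibert, ``Sample complexity of dictionary learning and other matrix factorizations,'' \emph{IEEE Trans. Inf. Theory}, vol.~61, pp.~3469--3486, 2015.
\bibitem{bs} D.~Belomestny and V.~Spokoiny, ``Concentration inequalities for smooth random fields,'' arXiv:1307.1565, 2013.
\bibitem{maurer} A.~Maurer, ``A vector-contraction inequality for Rademacher complexities,'' arXiv:1605.00251, 2016.
\bibitem{gonon} L.~Gonon, P.~Grohs, A.~Jentzen, D.~Kofler, and D.~\v{S}i\v{s}ka, ``Uniform error estimates for artificial neural network approximations for heat equations,'' arXiv:1911.09647, 2019.
\bibitem{grr} A.~M. Garsia, E.~Rodemich, and H.~Rumsey, Jr., ``A real variable lemma and the continuity of paths of some Gaussian processes,'' \emph{Indiana Univ. Math. J.}, vol.~20, pp.~565--578, 1970.
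\bibitem{cr} Y.~Chu and M.~Raginsky, ``A unified framework for information-theoretic generalization bounds,'' arXiv:2305.11042, 2023.
\bibitem{pinelis} I.~Pinelis, ``Optimum bounds for the distributions of martingales in Banach spaces,'' \emph{Ann. Probab.}, vol.~22, pp.~1679--1706, 1994.
\bibitem{ks} O.~Kallenberg and R.~Sztencel, ``Some dimension-free features of vector-valued martingales,'' \emph{Probab. Theory Related Fields}, vol.~88, pp.~215--247, 1991.
\bibitem{gt} D.~Gilbarg and N.~S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, 2nd~ed. Springer, 1983.
\bibitem{hoeffding} W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, pp.~13--30, 1963.
\bibitem{mcdiarmid} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989, pp.~148--188.
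\bibitem{lt} M.~Ledoux and M.~Talagrand, \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{mz} R.~Meir and T.~Zhang, ``Generalization error bounds for Bayesian mixture algorithms,'' \emph{J. Mach. Learn. Res.}, vol.~4, pp.~839--860, 2003.
\end{thebibliography}

\end{document}
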